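# A Sharp Perturbation Bound for Maximum Variance Unfolding, with Applications to Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isomap and Maximum Variance Unfolding (MVU) embed a point cloud using the same information, namely the shortest-path distances in a neighborhood graph. Suppose these distances have relative error at most $\xi$. Arias-Castro, Javanmard and Pelletier proved that Isomap then has root mean squared error $O(\xi)$, stated the same bound for MVU, and asked whether MVU can do better. We show that their bound for MVU is false, and that the worst-case error is exactly of order $\xi^{3/4}$ in every dimension $d\ge2$. More generally, the worst-case error in $L^q$ is of order $\xi^{(q+1)/2q}$ for every finite $q\ge1$. Up to a logarithmic factor, the worst case is attained by an iid uniform sample from an isometrically embedded cube with reach bounded below.

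## 1 Introduction

In isometric manifold learning, the data lie on a submanifold that is isometric to a convex domain of $\mathbb R^d$, and the task is to recover their positions in that domain. Two of the best-known methods start from the distances in a neighborhood graph. Isomap [15] passes them to classical scaling. Maximum Variance Unfolding (MVU) [16] treats them as upper bounds and spreads the points as far apart as the bounds allow.

Bernstein et al. [5] showed that graph distances approximate intrinsic distances within a small relative error $\xi$. It remains to understand how each method responds to that error. For classical scaling, the question goes back to Sibson [13]. Arias-Castro, Javanmard and Pelletier [2] proved a nonasymptotic perturbation bound and deduced that Isomap has root mean squared error $O(\xi)$. Arias-Castro and Chau [1] later combined that bound with better distance estimates.

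For MVU, Arias-Castro and Pelletier [3] proved consistency, and Paprotny and Garcke [12] showed that the squared distances it returns have *average* error $O(\xi)$. Together with the perturbation bound of [2], the latter result gives a root mean squared error of $O(\xi^{1/2})$. Corollary 6 of [2] asserts the stronger bound $O(\xi)$, and Section 7.1 of that paper asks whether MVU can outperform Isomap.

The correct exponent turns out to be $3/4$. Our first contribution is a perturbation bound of order $\xi^{3/4}$ for MVU, valid for every point set of bounded aspect ratio (Theorem 1), together with a matching example. Our second contribution shows that the loss occurs in manifold learning itself, even for a uniform sample and the neighborhood radius recommended in [2] (Theorem 2). On such data, Isomap has error $O(\xi)$, while MVU run on the same graph has error $\xi^{3/4}$ up to a logarithmic factor. This disproves [2, Cor 6].

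Section 2 gives a row-wise bound for classical scaling, which is used in the proofs of both theorems. Section 3 treats MVU, and Section 4 turns to manifold learning. Section 5 describes what remains open. The longer proofs are in Section 6.

## 2 A row-wise perturbation bound for classical scaling

For an array $a=(a_1,\dots,a_n)$ of numbers or vectors, write $|a|_q=(\frac1n\sum_i\|a_i\|^q)^{1/q}$ and $|a|_\infty=\max_i\|a_i\|$. Let $\bar a$ be its mean and $\operatorname{Var}(a)=|a-\bar a|_2^2$. Following [2], a point set $y_1,\dots,y_n\in\mathbb R^d$ has *max-radius* $\rho=|y-\bar y|_\infty$, and its *half-width* $\omega$ is the square root of the smallest eigenvalue of its covariance matrix. The *aspect ratio* $\rho/\omega$ is at least $\sqrt d$, so a bound on it also bounds $d$.

We measure the error of an embedding $z_1,\dots,z_n\in\mathbb R^d$ by
$$\operatorname{err}_q(z,y)=\min_R|z-Ry|_q,$$
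where $R$ ranges over rigid transformations. For $q=2$ and centered point sets, this is the criterion of [2].

Given a symmetric matrix $\Lambda=(\lambda_{ij})$, classical scaling forms $-\frac12H\Lambda H$, where $H$ is the centering matrix. It returns the rows of the matrix whose columns are the top $d$ unit eigenvectors, each multiplied by the square root of the positive part of its eigenvalue. The next result bounds the error at each point by the average error in its row. Row-wise bounds under random noise appear in [10]. We need a deterministic version.

**Proposition 1.** *Let $y_1,\dots,y_n\in\mathbb R^d$ be centered, with max-radius $1$ and half-width at least $\omega>0$. Let $\Lambda$ be symmetric, and set*
$$E_{ij}=\|y_i-y_j\|^2-\lambda_{ij},\qquad e_i=\frac1n\sum_j|E_{ij}|.$$
*There is $C$, depending only on $\omega$, such that if $\max_{ij}|E_{ij}|\le12$ and $\bar e\le1/C$, then the output of classical scaling satisfies, for some orthogonal matrix $Q$,*
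$$\|z_i-Qy_i\|\le C(e_i+\bar e)\quad\text{for all }i.$$

The proof is in Section 6.2. Our perturbation model is that of [2]: we are given symmetric dissimilarities $\gamma_{ij}$ with
$$(1-\xi)\|y_i-y_j\|\le\gamma_{ij}\le(1+\xi)\|y_i-y_j\|\quad\text{for all }i,j. \tag{1}$$
If $\xi$ is small in terms of $\rho/\omega$, Proposition 1 shows that classical scaling with input $(\gamma_{ij}^2)$ achieves
$$\operatorname{err}_\infty(z,y)\le C\rho\,\xi. \tag{2}$$

## 3 A perturbation bound for Maximum Variance Unfolding

Algorithm 1 states the method for general dissimilarities.

> **Algorithm 1** (Maximum Variance Unfolding)
>
> **Input:** dissimilarities $(\gamma_{ij})$, embedding dimension $d$
>
> 1. Maximize $\operatorname{Var}(p)$ over $p_1,\dots,p_n\in\mathbb R^n$, subject to $\|p_i-p_j\|\le\gamma_{ij}$ for all $i,j$.
> 2. Center a maximizer and project it onto its top $d$ principal axes.
>
> **Return:** the projected points $z_1,\dots,z_n\in\mathbb R^d$

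Step 1 is a semidefinite program in the Gram matrix of $p$. Step 2 amounts to classical scaling with input $(\|p_i-p_j\|^2)$. All our statements apply to every maximizer. Our lower bounds also hold, with the same proofs, if the $p_i$ are restricted to any dimension at least $d$, such as the ambient dimension used in [2, 3].

**Theorem 1.** *Let $q\in[1,\infty)$. Let $y_1,\dots,y_n\in\mathbb R^d$ have max-radius $\rho$ and aspect ratio at most $\kappa$. If (1) holds with $0<\xi<1$, then MVU returns points satisfying*
$$\operatorname{err}_q(z,y)\le C\rho\,\xi^{\frac{q+1}{2q}},$$
*where $C$ depends only on $q$ and $\kappa$. In particular, $\operatorname{err}_2(z,y)\le C\rho\,\xi^{3/4}$.*

The proof is in Section 6.3. The exponent is optimal for every $q$ and every $d\ge2$, because a single point can be dragged inward when the constraints through it are pulled taut.

**Example 1.** Let $d\ge2$, $h=\sqrt\xi$ and $k=\lceil8d/h\rceil$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Place $k$ points at each of the locations $a_\pm=\pm\mathbf e_1$ and $o_j=-\mathbf e_j$, $2\le j\le d$. Place one more point at $b=h\mathbf e_2$. Then $n\asymp1/h$, $\rho\asymp1$ and $\omega\asymp1$, with constants depending only on $d$. Let $\gamma$ be the Euclidean distance, except that $\gamma(b,a_\pm)=1$ instead of $\sqrt{1+\xi}$. Condition (1) holds.

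Let $p$ be a maximizer. Write $\|p(a_+)-p(a_-)\|^2=4(1-s^2)$ with $s\in[0,1]$, and let $m$ be the midpoint of $p(a_+)$ and $p(a_-)$. The parallelogram law gives $\|p(b)-m\|^2\le s^2$ and $\|p(o_j)-m\|^2\le1+s^2$. Hence
$$\|p(b)-p(o_j)\|\le1+2s.$$

Compare $p$ with the feasible configuration that moves $b$ to the origin and fixes the other points. In that configuration the pairs $(b,o_j)$ are at distance $1$, and all other constraints are tight. Summing squared distances over pairs, and using $(1+2s)^2\le1+8s$, optimality gives
$$0\le-4s^2k^2+8s(d-1)k.$$
Thus $s\le h/4$, and $\|z(b)-z(o_2)\|\le1+h/2$. The true distance is $1+h$, so under any alignment some point has error at least $h/4$. Therefore
$$\operatorname{err}_q(z,y)\ge n^{-1/q}h/4\ge c_d\,\xi^{\frac{q+1}{2q}}.$$

**Remark 1.** The proof of [2, Cor 6] bounds $\max_{ij}\big|\|z_i-z_j\|^2-\|y_i-y_j\|^2\big|$ by $O(\xi)$ by identifying $\|z_i-z_j\|$ with $\gamma_{ij}$. The constraints give only $\|z_i-z_j\|\le\gamma_{ij}$. In Example 1, that maximum is at least $\sqrt\xi$.

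## 4 Applications to manifold learning

Let $\varphi$ be an isometry from a convex domain of $\mathbb R^d$ onto a submanifold $\mathcal M\subset\mathbb R^D$, and let the data be $x_i=\varphi(y_i)$. Join $x_i$ and $x_j$ by an edge of length $\|x_i-x_j\|$ when that length is at most $r$, and let $\gamma_{ij}$ be the graph distance. Isomap is classical scaling with input $(\gamma_{ij}^2)$. MVU is usually stated with constraints on the edges only, which by the triangle inequality is equivalent to Algorithm 1.

### 4.1 A performance bound for Maximum Variance Unfolding

Suppose that $\mathcal M$ has reach at least $\tau$, and that each of its points is within intrinsic distance $a$ of the data. By [5] and [2, Sec 5.1], condition (1) holds with
$$\xi=C_0\max\{(r/\tau)^2,(a/r)^2\} \tag{3}$$
whenever this number is less than $1$, where $C_0$ is a universal constant. Theorem 1 therefore gives the following replacement for [2, Cor 6].

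**Corollary 1.** *In this setting, MVU satisfies $\operatorname{err}_2(z,y)\le C\rho\,\xi^{3/4}$, where $C$ depends only on a bound on $\rho/\omega$.*

For a uniform sample, $a\asymp(\log n/n)^{1/d}$, and (3) is smallest when $r\asymp(\log n/n)^{1/2d}$. This is the radius recommended in [2]. Corollary 1 then gives the rate $(\log n/n)^{3/4d}$.

### 4.2 A lower bound for uniform samples

Example 1 uses repeated points and dissimilarities chosen by hand. Neither feature is needed.

**Theorem 2.** *Let $d\ge2$ and $q\in(1,\infty]$. There are $\tau>0$, depending only on $d$, and $C$, depending only on $d$ and $q$, such that the following holds for every $0<r\le1/C$.*

*(a) There is a smooth isometric embedding of $[0,1]^d$ in $\mathbb R^{d+8}$ whose image $\mathcal M$ has reach at least $\tau$ and has the following property. Draw $n\ge2$ independent uniform points from $\mathcal M$, where*
$$nr^{2d-1}\ge C(\log n)^d. \tag{4}$$
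*With probability at least $1-1/n$, the aspect ratio of $y$ is at most $C$, condition (1) holds with $\xi=Cr^2$, and the two methods with radius $r$ satisfy*
$$\operatorname{err}_\infty(z^{\rm Isomap},y)\le Cr^2,\qquad \operatorname{err}_q(z^{\rm MVU},y)\ge\frac{r^{1+1/q}}{C\log^3(1/r)}.$$

*(b) The same statement holds without the factor $\log^3(1/r)$ if the uniform distribution is replaced by a suitable density bounded below by $1/2$.*

The proof is in Section 6.4. The radius $r=(\log n/n)^{1/2d}$ satisfies (4) for large $n$, and the quantity (3) is then of order $r^2$. Thus, for uniform samples and this radius, the worst-case root mean squared error of MVU is $n^{-3/4d}$ up to logarithmic factors, while Isomap achieves $O((\log n/n)^{1/d})$. Part (b) shows that Corollary 1 is sharp up to a constant factor.

## 5 Discussion

### 5.1 Optimality considerations

Under (1), with $d\ge2$, the two methods have the same worst-case order in $L^1$. For every $q>1$, MVU is worse by a power of $\xi$.

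Some gaps remain. For $q=\infty$, Example 1 gives a lower bound of order $\sqrt\xi$, while Theorem 1 gives only $\sqrt\xi\,n^{o(1)}$. We have not optimized the dependence on the aspect ratio. We also do not know whether a logarithmic factor is needed in Theorem 2(a).

### 5.2 Choosing the radius

Theorem 2 compares the methods on the same graph, for radii down to $n^{-1/(2d-1)}$ times a logarithmic factor. It says nothing about smaller radii, so it does not compare the methods when each is optimally tuned.

The manifold in Theorem 2 depends on $r$. Its curvature is bounded, but varies at scale $r$. There is thus no conflict with the experiments in [2], which use fixed smooth manifolds.

## 6 Proofs

### 6.1 Preliminaries

We need a form of Kirszbraun's theorem that controls the displacement. It is known (see [4], and [7] for monotone maps), and we include the short proof.

**Lemma 1.** *Let $y_j,p_j$ be finitely many points of a Euclidean space with $\|p_i-p_j\|\le\|y_i-y_j\|$ for all $i,j$. For every $y$ there is $p$ such that $\|p-p_j\|\le\|y-y_j\|$ for all $j$, and $y-p\in\operatorname{conv}\{y_j-p_j\}$.*

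*Proof.* Put $\psi_j=y_j-p_j$. For $p=y-\psi$, the required inequalities read
$$F_j(\psi):=\|\psi-\psi_j\|^2-2\langle y-y_j,\psi-\psi_j\rangle\le0.$$
If $\lambda$ is a probability vector and $\psi=\sum_j\lambda_j\psi_j$, then
$$\sum_j\lambda_jF_j(\psi)=\frac12\sum_{i,j}\lambda_i\lambda_j\big(\|p_i-p_j\|^2-\|y_i-y_j\|^2\big)\le0.$$
Each $F_j$ is convex, so the minimax theorem gives $\psi\in\operatorname{conv}\{\psi_j\}$ with $\max_jF_j(\psi)\le0$. ∎

We also use two standard facts.

**Reach** [8, Thm 4.18]. A closed set $\mathcal M$ has reach at least $\tau$ if, for all $x,x'\in\mathcal M$, the distance from $x'-x$ to the tangent cone of $\mathcal M$ at $x$ is at most $\|x'-x\|^2/2\tau$.

**Relative deviations** (a consequence of [6, Thm 5.1]). Let $P_n$ be the empirical measure of $n\ge2$ independent points with law $P$. For a class of sets of VC dimension $V$, with probability at least $1-1/n$, every set $A$ in the class satisfies
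$$|P_n(A)-P(A)|\le\tfrac12P(A)+CV\log(n)/n. \tag{5}$$

### 6.2 Proof of Proposition 1

Constants depend only on $\omega$. Let $G=-\frac12H\Lambda H$ and $R=-\frac12HEH$, so that $G_{ij}=\langle y_i,y_j\rangle-R_{ij}$. Since $|R_{ij}|\le\frac12(|E_{ij}|+e_i+e_j+\bar e)$, we have
$$|R_{ij}|\le24,\qquad\frac1n\sum_j|R_{ij}|\le e_i+\bar e,\qquad\|R/n\|_{\rm op}^2\le\frac1{n^2}\sum_{i,j}R_{ij}^2\le48\bar e.$$
By Weyl's inequality, for small $\bar e$ the top $d$ eigenvalues of $G/n$ lie in $[\omega^2/2,2]$. Let $\Theta$ be the diagonal matrix of these eigenvalues. Then
$$\frac1n\sum_iz_iz_i^\top=\Theta,\qquad\Theta z_i=\frac1n\sum_jG_{ij}z_j.$$
It follows that $|z|_\infty\le C$. Setting $B=\frac1n\sum_jz_jy_j^\top$ and $A=\Theta^{-1}B$, we obtain
$$z_i=Ay_i+O(e_i+\bar e). \tag{6}$$

Let $\Sigma$ be the covariance matrix of $y$. Multiplying (6) by $y_i^\top$ or by $z_i^\top$ and averaging gives
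$$B=A\Sigma+O(\bar e),\qquad\Theta=AB^\top+O(\bar e)=A\Sigma A^\top+O(\bar e).$$
The second relation shows that $A$ has a bounded inverse. Substituting both into $\Theta A=B$ gives $A\Sigma(A^\top A-I)=O(\bar e)$, so $A^\top A=I+O(\bar e)$. By polar decomposition, $A=Q+O(\bar e)$ with $Q$ orthogonal. We conclude with (6). ∎

### 6.3 Proof of Theorem 1

We discard the points whose error exceeds a level $t$, put them back using Lemma 1, and test the dual optimality conditions on the result. This yields a recursion for the tail of the error above level $\sqrt\xi$. The general scheme is that of higher integrability arguments such as Gehring's [9].

**Normalization.** We may assume that $\xi$ is small in terms of $q$ and $\kappa$, since the error is always $O(\rho)$. Center $y$, scale so that $\rho=1$, and divide $\gamma$ by $1+\xi$. The last operation affects the bound only by a factor $1+\xi$ and an additive term $\xi$. With $\varepsilon=4\xi$, we now have
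$$(1-\varepsilon)\|y_i-y_j\|^2\le\gamma_{ij}^2\le\|y_i-y_j\|^2.$$
Until the last step, constants depend only on $\kappa$. Integrals are with respect to the uniform probability measure $\mu$ on the indices.

Let $p$ be a centered maximizer, so that $|p|_\infty\le2$. Since $\sqrt{1-\varepsilon}\,y$ is feasible, $v:=\operatorname{Var}(y)-\operatorname{Var}(p)$ lies in $[0,\varepsilon]$. With $\lambda_{ij}=\|p_i-p_j\|^2$, the quantities in Proposition 1 satisfy
$$0\le E_{ij}\le4,\qquad e_i=\|y_i\|^2-\|p_i\|^2+v,\qquad\bar e=2v\le2\varepsilon.$$

Identify $\mathbb R^d$ with the top principal subspace of $p$ in such a way that Proposition 1 holds with $Q=I$. Put $\psi_i=y_i-p_i$. Its projection onto $\mathbb R^d$ is $u_i=y_i-z_i$. Expanding squares gives $e_i=2\langle y_i,u_i\rangle-\|\psi_i\|^2+v$ and
$$E_{ij}=e_i+e_j-2v-2\langle y_i,u_j\rangle-2\langle y_j,u_i\rangle+2\langle\psi_i,\psi_j\rangle. \tag{7}$$
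By the first identity and Proposition 1, there is $C_1\ge2$ such that
$$\max\{\|u_i\|,\|\psi_i\|^2\}\le C_1\max\{e_i,\varepsilon\},\qquad e_i\le2\|u_i\|+\varepsilon. \tag{8}$$
It therefore suffices to prove that $\int e^q\le C\varepsilon^{(q+1)/2}$. We set $L=4C_1$.

**Duality.** We use the dual of MVU, studied in [14]. If $y_i=y_j$ then $p_i=p_j$. We merge such indices, adding their masses and keeping the smallest upper bounds. A small multiple of the identity is then a strictly feasible Gram matrix, so Slater's condition holds.

Hence there are weights $w_{ij}\ge0$, vanishing unless $\|p_i-p_j\|=\gamma_{ij}$, with the following property. Define
$$\mathcal W(g,g')=\sum_{i<j}w_{ij}\langle g_i-g_j,g'_i-g'_j\rangle,\qquad\mathcal Q(g,g')=\mathcal W(g,g')-\int\langle g-\bar g,g'-\bar g'\rangle,$$
and abbreviate $\mathcal W(g)=\mathcal W(g,g)$ and $\mathcal Q(g)=\mathcal Q(g,g)$. Then $\mathcal Q$ is positive semidefinite and $\mathcal Q(p)=0$. Consequently $\mathcal Q(p,\cdot)=0$ and $\mathcal W(p)=\operatorname{Var}(p)\le1$.

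For $t\ge4\varepsilon$, let $B_t=\{i:e_i>t\}$, so that $\mu(B_t)\le2\varepsilon/t\le1/2$. Define
$$M(t)=\int_{B_t}e,\qquad N(t)=2\varepsilon\sum_{\substack{i<j\\ \{i,j\}\cap B_t\ne\emptyset}}w_{ij}\|p_i-p_j\|^2,\qquad\Phi=M+N.$$
These functions are nonincreasing, and $\Phi\le4\varepsilon$.

**Step 1: truncation.** Fix $t\ge4\varepsilon$. Apply Lemma 1 to the points of $B_t$ one at a time. This gives a configuration $g$ that equals $p$ outside $B_t$ and satisfies
$$\|g_i-g_j\|\le\|y_i-y_j\|,\qquad y_i-g_i\in\operatorname{conv}\{\psi_k:k\notin B_t\}\qquad\text{for all }i,j.$$
Put $h=g-p$. It vanishes outside $B_t$, and (8) gives $\|h_i\|^2\le4C_1e_i$ on $B_t$. Define
$$\sigma_t(x)=2\max_{j\notin B_t}\langle x,u_j\rangle,\qquad x\in\mathbb R^d.$$
This function is convex and positively homogeneous, and $\sigma_t(y_i)\le2C_1t$ for all $i$.

When $w_{ij}>0$, we have $\|g_i-g_j\|^2\le(1+2\varepsilon)\|p_i-p_j\|^2$. Hence $\mathcal W(g)-\mathcal W(p)\le N(t)$.

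Next, $\|g_i\|^2\ge\|y_i\|^2-\sigma_t(y_i)$ and $\|p_i\|^2\le\|y_i\|^2-e_i+\varepsilon$. By Cauchy–Schwarz, $\|\bar g\|^2=\|\bar h\|^2\le4C_1\mu(B_t)M(t)$. Since also $\mu(B_t)\le M(t)/t$, we get
$$\operatorname{Var}(g)-\operatorname{Var}(p)\ge\int_{B_t}\big(e-\sigma_t(y)\big)-C\frac\varepsilon tM(t).$$
As $\mathcal Q(h)=\mathcal Q(g)-\mathcal Q(p)$, we conclude that
$$\mathcal Q(h)+\int_{B_t}\big(e-\sigma_t(y)\big)\le N(t)+C\frac\varepsilon tM(t). \tag{9}$$

**Step 2: decay of $N$.** Put $\chi_i=\|h_i\|$, so that $\int\chi^2\le4C_1M(t)$. On $B_t$ we have $\sigma_t(y)\le2C_1e$. Thus (9) gives
$$\mathcal W(\chi)\le\mathcal W(h)\le\mathcal Q(h)+\int\chi^2\le C\Phi(t).$$

Write $m_{ij}=(\chi_i^2+\chi_j^2)/2$. We have the identity
$$\chi_i^2p_i-\chi_j^2p_j=m_{ij}(p_i-p_j)+\tfrac12(\chi_i^2-\chi_j^2)(p_i+p_j),$$
and the last term has norm at most $4\sqrt{m_{ij}}\,|\chi_i-\chi_j|$. Therefore
$$\langle p_i-p_j,\chi_i^2p_i-\chi_j^2p_j\rangle\ge\tfrac12m_{ij}\|p_i-p_j\|^2-8(\chi_i-\chi_j)^2.$$
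Now $\mathcal Q(p,\chi^2p)=0$ says that $\mathcal W(p,\chi^2p)=\int\chi^2\|p\|^2$. This yields a Caccioppoli-type inequality,
$$\sum_{i<j}w_{ij}m_{ij}\|p_i-p_j\|^2\le8\int\chi^2+16\,\mathcal W(\chi)\le C\Phi(t).$$

For $i\in B_{Lt}$, projecting $h_i$ onto $\mathbb R^d$ and using (8) gives
$$\chi_i\ge\|u_i\|-C_1t\ge(Lt-\varepsilon)/2-C_1t\ge t.$$
So $m_{ij}\ge t^2/2$ for every pair that meets $B_{Lt}$, and
$$N(Lt)\le C\frac\varepsilon{t^2}\Phi(t). \tag{10}$$

**Step 3: decay of $M$.** Let $\theta\in(0,1)$ and suppose that $\theta^2t\ge4\varepsilon$. Put $\mathcal K_t=\operatorname{conv}\{y_i:i\notin B_t\}$. Call the level $t$ *quiet* if
$$\mathcal K_{Lt}\subset(1+\theta)\mathcal K_{\theta^2t}.$$

If $e_i\le\theta^2t$ and $e_j\le t$, then (7), (8) and $E_{ij}\ge0$ give
$$2\langle y_i,u_j\rangle\le t+\theta^2t+2C_1\theta^2t+2C_1\theta t\le(1+5C_1\theta)t.$$
Thus $\sigma_t\le(1+5C_1\theta)t$ on $\mathcal K_{\theta^2t}$. If $t$ is quiet, it follows that $\sigma_t(y)\le(1+C\theta)e$ on $B_t\setminus B_{Lt}$. On $B_{Lt}$ we have $\sigma_t(y)\le2C_1t\le e/2$. Since $\mathcal Q(h)\ge0$, inequality (9) gives
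$$M(Lt)\le2N(t)+C(\theta+\varepsilon/t)M(t)\quad\text{for quiet }t. \tag{11}$$

**Step 4: iteration.** Put $t_k=L^{2k}\sqrt{\varepsilon/\theta}$ for $k\ge0$. Take $\varepsilon$ small enough that $\varepsilon\le\theta$ and $\theta^2t_0\ge8\varepsilon/\omega^2$. If $Lt_k$ is quiet, then (10) at $t_k$ and (11) at $Lt_k$ give
$$\Phi(t_{k+1})\le C_2\theta\,\Phi(t_k),$$
where $C_2\ge1$ does not depend on $\theta$. We fix $\theta=L^{-2q}/C_2$. From now on constants may depend on $q$.

We claim that $Lt_k$ is quiet for all but a bounded number of $k$. For a unit vector $\nu$, let $\ell_t(\nu)=\max_{x\in\mathcal K_t}\langle x,\nu\rangle$. As $y$ is centered and lies in the unit ball,
$$\int\langle y,\nu\rangle_+=\frac12\int|\langle y,\nu\rangle|\ge\frac{\omega^2}2.$$
For $t\ge\theta^2t_0$ we have $\mu(B_t)\le\omega^2/4$, and therefore $\ell_t(\nu)\ge\omega^2/4$.

If $t\ge t_0$ is not quiet, some $\nu$ satisfies $\ell_{Lt}(\nu)-\ell_{\theta^2t}(\nu)\ge\theta\omega^2/4$. This difference is nonnegative and $2$-Lipschitz in $\nu$, so its average over the sphere is at least a positive constant. But the spherical average of $\ell_t$ is nondecreasing in $t$ with values in $[0,1]$, and the intervals $[\theta^2Lt_k,L^2t_k]$ have bounded overlap. The claim follows.

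Consequently $M(t_k)\le\Phi(t_k)\le C\varepsilon L^{-2qk}$, and
$$\int e^q\le2\varepsilon\,t_0^{q-1}+\sum_{k\ge0}t_{k+1}^{q-1}M(t_k)\le C\varepsilon\,t_0^{q-1}\le C\varepsilon^{(q+1)/2}.\qquad∎$$

### 6.4 Proof of Theorem 2

We wrinkle the cube with small spirals in the manner of Nash [11]. Graph edges follow the slow spirals but cut across the fast ones. In a thin layer along one face, the balance between the two oscillates, so that graph distances are alternately shorter and longer than elsewhere. We show that MVU has small average error, and that this forces a large displacement of the layer.

**Parameters.** For part (a), let $K$ be the largest integer with $2^{K+2}r\le1$. For part (b), let $K=1$. Set
$$\eta=c_*/K,\qquad\delta=\eta r^2,$$
where $c_*>0$ is a small constant depending only on $d$. In this proof, $C$ and the constants in $O(\cdot)$ depend only on $d$, and not on $c_*$. We take $r$ small enough that $r\le\eta^4$.

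Write points of $\Omega=[0,1]^d$ as $y=(s,t,v)$, with $v\in[0,1]^{d-2}$. The law $P$ of the $y_i$ has density $1$ in part (a), and density $\frac12+\frac1{4r}\mathbf 1\{6r\le t\le8r\}$ in part (b). The symbol $\Delta$ denotes an increment from a point $y$ to a point $y'$. We put
$$\tilde t=\min(t,2r),\qquad T=\operatorname{diag}(\sqrt{1-2\delta},1,\dots,1).$$

**Step 1: the manifold.** Choose a smooth function $\alpha$ with $\alpha(t)=\pi/2$ for $t\le r$, $\alpha(t)=0$ for $t\ge2r$, $|\alpha'|\le C/r$ and $|\alpha''|\le C/r^2$. Let
$$b(t)=\sin^2\alpha(t),\qquad m(s)=-\cos\frac{\pi s}{8\eta}.$$
With $m_0=0$ and $m_1=m$, define for $j=0,1$
$$\theta_j(s)=\frac1{r^2}\int_0^s\sqrt{\delta(2+m_j)},\qquad\vartheta_j(s)=\frac1\delta\int_0^s\sqrt{\delta(2-m_j)}.$$
The slow and fast spirals take values in $\mathbb C^2=\mathbb R^4$:
$$S=r^2\big(e^{i\theta_0(s)}\cos\alpha(t),\,e^{i\theta_1(s)}\sin\alpha(t)\big),\qquad F=\delta\big(e^{i\vartheta_0(s)}\cos\alpha(t),\,e^{i\vartheta_1(s)}\sin\alpha(t)\big).$$
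Finally, set
$$\varphi(y)=\big(\sqrt{1-4\delta}\,s,\ \zeta(t),\ v,\ S,\ F\big),\qquad\zeta(t)=\int_0^t\sqrt{1-(r^4+\delta^2)\alpha'^2}.$$

In each complex coordinate, the derivatives in $s$ and in $t$ are orthogonal. Moreover,
$$\|\partial_sS\|^2+\|\partial_sF\|^2=4\delta,\qquad\|\partial_tS\|^2+\|\partial_tF\|^2=(r^4+\delta^2)\alpha'^2.$$
So $\varphi$ is an isometric immersion. Its first $d$ coordinates show that it is an embedding, with
$$(1-Cr^2)\|\Delta y\|\le\|\Delta\varphi\|\le\|\Delta y\|. \tag{12}$$

The second derivatives are bounded, since $\partial_s^2\varphi=O(1+\sqrt\delta/\eta)$, $\partial_s\partial_t\varphi=O(\sqrt\delta/r)$ and $\partial_t^2\varphi=O(1)$. Hence $\Delta\varphi$ is within $C\|\Delta\varphi\|^2$ of $D\varphi(y)\Delta y$. The latter vector lies in the tangent cone at $\varphi(y)$, because $\Omega$ is convex. So $\mathcal M=\varphi(\Omega)$ has reach at least $1/C$.

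We claim that, for $\|\Delta y\|\le2r$,
$$\|\Delta\varphi\|^2=\|T\Delta y\|^2+\delta\big(b(t)m(s)+O(\eta)\big)\Delta s^2+O(r)|\Delta t\,\Delta\tilde t|+\|\Delta F\|^2. \tag{13}$$
To see this, split $\Delta S$ into an increment in $s$ followed by an increment in $t$. Since $\Delta\theta_j=O(\sqrt\eta)$ and $m$ varies by $O(r/\eta)=O(\eta)$, the first increment has squared norm $\delta(2+b(t)m(s)+O(\eta))\Delta s^2$. The second has norm $O(r)|\Delta\tilde t|$. Their inner product is therefore $O(\eta\delta\Delta s^2+\eta^{-1}r^2\Delta\tilde t^2)$. Together with $\Delta\zeta=\Delta t+O(r^2)|\Delta\tilde t|$, this proves (13). We also note that $\|\Delta F\|^2\le4\delta^2=4\eta\delta r^2$.

**Step 2: the sample and its graph distances.** Convex polytopes in $\mathbb R^d$ with at most $2^{d+1}$ vertices form a VC class. Condition (4) implies $K\le C\log n$. So by (5), if the constant in (4) is large enough, then with probability at least $1-1/n$,
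$$\tfrac14P(A)\le P_n(A)\le2P(A) \tag{14}$$
for every such polytope $A\subset\Omega$ of volume at least $\delta^{d-1}r/24$. We fix a sample with this property.

In particular, $P_n(t\le4r)\le8r$. Each corner subcube of side $1/4$ holds a fixed fraction of the sample, so the half-width is at least $1/C$.

**Lemma 2.** *Let $\gamma$ be the graph distance between the images of two sample points $y,y'$.*

*(i) We have $\gamma\le(1+C\eta\delta)\|\Delta y\|$.*

*(ii) Suppose that $\|\Delta y\|>r$ and that $b(t)m(s)\le-\beta$ on the segment $[y,y']$, where $\beta\in\{0,\frac12\}$. Suppose also that the segment lies in $\{t\ge3r\}$, or that $|\Delta t|\le(4r/\eta)|\Delta s|$. Then*
$$\gamma^2\le\|T\Delta y\|^2-\beta\delta\,\Delta s^2+C\eta\delta\|\Delta y\|^2.$$

*Proof.* If $\|\Delta y\|\le r$, the points are neighbors and (i) follows from (12). Otherwise, divide the segment into $J=\lceil2\|\Delta y\|/r\rceil$ equal parts, each of length between $r/3$ and $r/2$. Let $\nu=\Delta y/\|\Delta y\|$. For $0<k<J$, let $I_k$ be the subsegment of length $r/12$ that starts at the $k$-th division point and has direction $\nu$.

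The polytope $(1-\delta)I_k+\delta\Omega$ lies in $\Omega$ and has volume at least $\delta^{d-1}r/24$. By (14) it contains a sample point, which is within $\sqrt d\,\delta$ of $I_k$. These points form a path from $y$ to $y'$ with steps $\ell_k\nu+n_k$, where
$$\ell_k\in[r/4,7r/12],\qquad\sum_k\ell_k=\|\Delta y\|,\qquad\|n_k\|\le C\delta,\qquad\sum_kn_k=0.$$
Each step is an edge of the graph.

Let $A$ be a matrix with singular values in $[\frac12,1]$. When we expand the norms to second order, the terms linear in $n_k$ sum to zero. Hence
$$\sum_k\|A(\ell_k\nu+n_k)\|\le\|A\Delta y\|+CJ\delta^2/r\le\|A\Delta y\|+C\eta\delta\|\Delta y\|. \tag{15}$$
Taking $A=I$ gives (i).

For (ii), take $A=\operatorname{diag}(\sqrt{1-2\delta-\beta\delta},1,\dots,1)$ and apply (13) to each step. The function $bm$ is $(C/r)$-Lipschitz, so it is at most $-\beta+C\eta$ at the vertices. The term $r|\Delta t\,\Delta\tilde t|$ vanishes under the first alternative. Under the second, it is at most $Cr^5/\eta^2\le C\eta\delta r^2$. So each edge has length at most $\|A(\ell_k\nu+n_k)\|+C\eta\delta r$. Sum these bounds, use (15), and square. ∎

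By (12) and Lemma 2(i), condition (1) holds with $\xi=Cr^2$. The bound for Isomap now follows from (2).

**Step 3: MVU is accurate on average.** Define $f(y)=(f_1,f_2,v)$ by
$$f_1=(\sqrt{1-2\delta}-C_3\eta\delta)\,s+\frac\delta2\,b(t)\int_0^sm,\qquad f_2=t+C_3\eta^2(2r-\tilde t).$$
Here $C_3\ge1$ is a large constant depending only on $d$, and $c_*$ is small enough that $C_3\eta\le1$.

Since $\int_0^sm=O(\eta)$, for $\|\Delta y\|\le2r$ we have
$$\Delta f_1=\big(\sqrt{1-2\delta}-C_3\eta\delta+\tfrac\delta2b(t)m(s)+O(\eta\delta)\big)\Delta s+O(\eta^2r)|\Delta\tilde t|.$$
Using $\eta^2r|\Delta s\,\Delta\tilde t|\le\eta\delta\Delta s^2+\eta^2\Delta\tilde t^2$, we obtain, with $C$ independent of $C_3$,
$$(\Delta f_1)^2\le\big(1-2\delta+\delta b(t)m(s)-(2C_3-C)\eta\delta\big)\Delta s^2+C\eta^2\Delta\tilde t^2.$$
Also,
$$(\Delta f_2)^2\le\Delta t^2-C_3\eta^2|\Delta t\,\Delta\tilde t|.$$
For $C_3$ large, comparison with (13) gives $\|\Delta f\|\le\|\Delta\varphi\|$. By (12), all edges have $\|\Delta y\|\le2r$, so the configuration $(f(y_i))$ is feasible.

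Moreover,
$$|f(y)-Ty|_1\le C\eta\delta+C\eta^2r\,P_n(t\le2r)\le C\eta\delta.$$
Any maximizer $p$ therefore has $\operatorname{Var}(p)\ge\operatorname{Var}(Ty)-C\eta\delta$. In other words, the numbers
$$E_{ij}=\|Ty_i-Ty_j\|^2-\|p_i-p_j\|^2$$
have average at most $C\eta\delta$.

By Lemma 2(i), $E_{ij}\ge-C\delta\|y_i-y_j\|^2$ for all pairs. Together with Lemma 2(ii), this gives $E_{ij}\ge-C\eta\delta$ when both points lie in $\{t\ge3r\}$. The remaining pairs make up a fraction $O(r)$ of the total. So the average of $|E_{ij}|$ is at most $C\eta\delta$.

Apply Proposition 1 to $Ty$, after centering and scaling. After a rigid transformation of the output $z$ of MVU, the vectors $u_i=Ty_i-z_i$ satisfy
$$|u|_1\le C\eta\delta. \tag{16}$$

**Step 4: the layer is displaced.** Let $y,y'$ be sample points as in Lemma 2(ii), with $\Delta s>0$. Since $\|\Delta z\|\le\gamma$,
$$2\langle\Delta u,T\Delta y\rangle\ge\|T\Delta y\|^2-\|\Delta z\|^2\ge\beta\delta\Delta s^2-C\eta\delta\|\Delta y\|^2.$$
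Write $u^{(1)}$ for the first coordinate of $u$, and put $y^\perp=(t,v)$. Then
$$\Delta u^{(1)}\ge\frac{\beta\delta}2\Delta s-C\eta\delta\Big(\Delta s+\frac{\|\Delta y^\perp\|^2}{\Delta s}\Big)-C\frac{\|\Delta y^\perp\|}{\Delta s}\big(\|u(y)\|+\|u(y')\|\big). \tag{17}$$

We sum (17) along a random path that descends toward the face $t=0$, visits the shortened parts of the layer, and climbs back. Its vertices come from boxes of the form $I'\times I\times[0,\varrho]^{d-2}$. Here $I'$ is an interval of values of $s$, and $I$ is an interval of values of $t$ whose length is $\varrho$.

- *Layer boxes.* For each multiple $c$ of $16\eta$ in $[\frac3{16},\frac5{16}]$, take a group of four boxes. Their $s$-intervals are $c+\eta[-4,-3]$, $c+\eta[-2,-1]$, $c+\eta[1,2]$ and $c+\eta[3,4]$. Their $t$-intervals are, in the same order, $[3r,4r]$, $[0,r]$, $[0,r]$ and $[3r,4r]$. The number of groups is between $1/(256\eta)$ and $1/\eta$.
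- *Ramp boxes.* Put $w=1/(16K)\ge\eta$. For $1\le k\le K$, take two boxes with $t$-interval $2^k[3r,4r]$. Their $s$-intervals are $\frac18-w[2k-1,2k]$ and $\frac38+w[2k-1,2k]$.

Translate all boxes by one random vector $(s_0,0,v_0)$. Here $s_0$ is uniform among the multiples of $16\eta$ in $[0,\frac12]$, and $v_0$ is independent of $s_0$ and uniform in $[0,\frac12]^{d-2}$. The boxes remain in $\Omega$, and $m$ is invariant under the translation. Choose a sample point uniformly from each box, and order the chosen points by increasing $s$.

For an interval $I$, put $U(I)=\frac1n\sum_{i:\,t_i\in I}\|u_i\|$. A translated box covers a given sample point with probability at most $C|I'|\varrho^{d-2}$. By (14), it contains at least $n|I'|\varrho^{d-1}/8$ sample points. So the vertex chosen from it satisfies
$$\mathbb E\|u\|\le C\,U(I)/\varrho. \tag{18}$$
At the two ends of the path we have $\mathbb E\|u\|\le C|u|_1$. In part (a), this is because $\varrho\ge1/8$ there. In part (b), it is because the density there is at least $1/(2\varrho)$.

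Inequality (17) applies to every step. All steps have $\Delta s\ge\eta>r$. The three steps within a group have $|\Delta t|\le4r$ and stay in $\{m\le0\}$. All other steps lie in $\{t\ge3r\}$, where $b=0$. Thus $\beta=0$ is always allowed. On the middle step of each group we have $b=1$, $m\le-1/2$ and $\Delta s\ge2\eta$, and there we take $\beta=1/2$.

Now sum (17) over the path and take expectations. The left-hand side telescopes, and its expectation is at most $C|u|_1$. The first terms on the right sum to at least $\delta/512$, and $\sum\Delta s\le1$. The remaining terms are of two kinds.

- There are $O(1/\eta)$ steps between layer boxes, each with $\|\Delta y^\perp\|\le Cr$ and $\Delta s\ge\eta$. By (18), they contribute at most $C\eta\delta+C\eta^{-2}U([0,4r])$.
- For each $1\le k\le K$, two steps join the $t$-intervals $2^{k-1}[3r,4r]$ and $2^k[3r,4r]$. They have $\|\Delta y^\perp\|\le C2^kr$ and $\Delta s\ge w$. These intervals are disjoint, so by (18) all such steps together contribute at most $CK\eta\delta+CK|u|_1$.

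Using (16) and $K\eta=c_*$, we arrive at
$$\delta/512\le Cc_*\delta+C\eta^{-2}U([0,4r]).$$
For $c_*$ small, this gives $U([0,4r])\ge\eta^3r^2/C$. Since $P_n(t\le4r)\le8r$, Hölder's inequality yields
$$|u|_q\ge\eta^3r^{1+1/q}/C. \tag{19}$$

**Step 5: conclusion.** Let $R$ be any rigid transformation, and put $a_i=Ty_i-Ry_i=u_i+(z_i-Ry_i)$. This is an affine function of $y_i$, and $y$ has bounded aspect ratio. Hence $|a|_\infty^2\le C|a|_2^2\le C|a|_\infty|a|_1$, so that $|a|_\infty\le C|a|_1$. It follows that
$$|u|_q\le|z-Ry|_q+|a|_\infty\le C|z-Ry|_q+C|u|_1.$$
By (16), the last term is $O(\eta^2r^2)$. Since $q>1$, this is negligible compared with the right-hand side of (19) when $r$ is small. Therefore
$$\operatorname{err}_q(z,y)\ge\eta^3r^{1+1/q}/C.$$
In part (a) we have $\eta\asymp1/\log(1/r)$, and in part (b) $\eta$ is a constant. ∎
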